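# What Discounts Should We Offer When the Purchase Probability Curves Are Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a company promotes a product in a social network by sending each user at most one discount, and pays only for the discounts that are redeemed. It knows how influence spreads, but not what discount any user needs. How well can it do against a prophet who knows the smallest discount that each user accepts and pays exactly that amount?

We show that the answer is $1-1/e$ for monotonic and submodular influence models. We give a sequential campaign that uses no purchase probability curves and evaluates the influence function $O(n/\epsilon)$ times. Its expected revenue is at least $(1-1/e-\epsilon)I(O)-\theta(O)$ for every seed set $O$, where $I(O)$ is the spread of $O$ and $\theta(O)$ is the prophet's cost. After one scalar is tuned to an expected budget, the campaign attains a $1-1/e-O(\epsilon)$ fraction of the prophet's spread, for any budget and any correlation among users. The constant is optimal even with known curves and unlimited computation. Discounts fixed in advance cannot guarantee $0.54$.

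## 1 Introduction

Influence maximization [14] looks for seed users who trigger a large cascade. Yang, Mao, Pei and He [20] observed that a company offers discounts rather than appointing seeds. In their continuous influence maximization problem (CIM), each user has a known purchase probability curve, and the task is to fix all discounts under a budget.

Their study leaves two practical matters open. The curves have to be learned for every user and every product, and no real curves were available for their experiments. Moreover, their budget is charged for every discount, redeemed or not. They leave the expected budget, which counts only redemptions, to future work.

A company in this position faces two obstacles. Choosing good seeds in polynomial time loses a factor of $1-1/e$, even if the discount that each user needs is known. Not knowing these discounts also loses a factor of $1-1/e$, even in a network without edges [1]. One might expect the losses to compound. We prove that they do not.

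First, we solve a pricing problem for one user whose marginal influence falls unpredictably as others accept their offers. A single randomized offer does as well in the worst case as it does for a user whose marginal influence never changes (Theorem 1). This is the main technical step.

Second, we obtain the revenue guarantee in the abstract, with no information about the users (Theorem 2). It matches the best guarantee of polynomial-time algorithms that know all costs [11, 12, 17]. In procurement terms, it is a posted-price mechanism for the buyer's surplus. To our knowledge, this guarantee was known only for welfare, which ignores overpayment, and only with sealed bids. The constant for posted prices was $1/2$ [8].

Third, we attain $1-1/e-O(\epsilon)$ under an expected budget (Theorem 3). The only statistic that must be learned is the campaign's expected total payment.

Last, we show that the constant is optimal and that adapting to earlier responses is necessary (Theorems 4 and 5).

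Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 present the campaign and its budgeted form. Section 6 compares campaigns with fixed configurations, Section 7 discusses implementation, and Section 8 concludes. The proofs are in the Appendix.

## 2 Related Work

Kempe et al. [14] formulated influence maximization as a submodular optimization problem. Yang et al. [20] allowed arbitrary purchase probability curves and computed stationary configurations by coordinate descent. Tang and Yuan [19] and Tang [18] studied adaptive offers. They assume known acceptance probabilities and compare with the best adaptive policy, a weaker benchmark than ours.

Singer [15, 16] introduced budget-feasible mechanisms, in which users bid their costs, and applied them to influence. For large markets, Anari et al. [1] obtained the optimal ratio $1-1/e$ for additive values. For submodular values they obtained $1/2$ in exponential time and $1/3$ in polynomial time; see also Jalaly and Tardos [13]. Eden et al. [9] considered welfare and utility objectives under a budget.

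Balkanski and Hartline [3] studied posted prices with known, independent cost distributions. For submodular values their polynomial-time ratio is $(1-1/e)^2$, against the best truthful mechanism with an expected budget. Following Badanidiyuru et al. [2], Charalampopoulos et al. [6, 7] obtained constant ratios with posted prices and randomly arriving users. These budget-feasible mechanisms meet their budgets with certainty, whereas ours is met in expectation.

Sviridenko et al. [17] introduced guarantees of the form $(1-1/e)I(O)-\theta(O)$ for known costs. Feldman [11] and Harshaw et al. [12] attained them with a weight on marginal values that grows over time. Deng et al. [8] turned these algorithms into sealed-bid auctions for welfare. Their posted-price mechanism has constant $1/2$ and tolerates an adversarial arrival order. Our campaign chooses when to approach each user.

We borrow the growing weight from [11, 12]. The price distribution for a user of constant value, and its matching hard instance, are those of Anari et al. [1]; a related distribution appears in Bergemann and Schlag [4]. Our user-by-user accounting resembles that of prophet inequalities [10]. The new part is the rule that revises a user's price distribution when her value falls, and the proof that one offer suffices.

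## 3 Problem Definition

Let $V$ be a set of $n$ users. The influence function $I$ is monotonic and submodular, with $I(\emptyset)=0$ and $I(V)>0$, and is given by an oracle. Write $I(u\mid S)=I(S\cup\{u\})-I(S)$.

Each user has a *threshold* $\theta_u\in[0,1]$ and accepts a discount $c$ exactly when $c\ge\theta_u$. Her purchase probability curve is $p_u(c)=\Pr[\theta_u\le c]$. We assume neither smoothness nor independence.

A *campaign* makes at most one offer to each user and observes the responses as it goes. Its seed set $S$ consists of the users who accept, and its payment $P$ is the sum of their discounts. With the list price normalized to 1, its revenue is $I(S)-P$. A *configuration* is a campaign whose offers are fixed in advance.

For a budget $0<B\le n$, the *prophet's spread* is
$$OPT(B)=\sup\{\mathbb E\,I(O):\ \mathbb E\,\theta(O)\le B\},$$
where the random set $O$ may depend on all thresholds. It bounds the expected spread of every campaign with $\mathbb EP\le B$. In particular, it bounds the optimum of CIM.

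| Notation | Description |
|---|---|
| $\alpha$ | $1-1/e$ |
| $\theta(O)$ | $\sum_{u\in O}\theta_u$ |
| $\lambda$ | Rate converting influence into money |
| $t\in[1/e,1]$ | Clock of the campaign |
| $m$ | Current marginal value of a user |
| $\tau,\pi$ | Time and size of her offer |

Table 1: Main notation.

## 4 A Sequential Discount Campaign

### 4.1 One User

A *value path* is a nonincreasing function $m:[1/e,1)\to[0,\infty)$ that is right-continuous and takes finitely many values. It is revealed as the clock advances. At time $t$ we may offer at most $t\,m(t)$.

For each discount level $c\ge0$ we keep a density $\mu(c)$, initially 0, and a deficit $\sigma(c)$, initially 1. To *fill* level $c$ means to set
$$\mu(c)\leftarrow\mu(c)+\frac{\sigma(c)}{m-c},\qquad \sigma(c)\leftarrow0 .$$
The schedule has three rules.

1. At every time $t$, fill all levels up to $tm$, in increasing order.
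2. When $m$ drops by $\delta$ at time $t$, add $(1-t)\delta\mu(c)$ to every $\sigma(c)$ before filling.
3. Stop filling permanently when $\int\mu=1$.

The mass added at time $\tau$ and level $\pi$ is the probability of offering $\pi$ at time $\tau$. With the remaining probability there is no offer.

**Theorem 1 (One user).** *For every value path and every $c\ge0$,*
$$\int_{1/e}^1 m(t)\Pr[\text{no offer of at least }c\text{ by time }t]\,dt\ \le\ c+\mathbb E\big[(\tau m(\tau)-\pi)\mathbf 1\{\pi\ge c\}\big],$$
*where the indicator is 0 if there is no offer.*

The left side is the value forgone while a user with threshold $c$ is not a seed. It is covered by the prophet's cost and the margin on our offer.

**Example 1.** If $m\equiv1$, then $\pi$ has density $1/(1-\pi)$ on $[0,\alpha]$, and $\tau=\max\{1/e,\pi\}$. Theorem 1 holds with equality for every $c\le\alpha$, and no probability is left unused. A drop in value makes earlier offers less useful, so Rule 2 asks for more probability at levels already filled. The proof must show that the drop also releases enough probability to pay for this.

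### 4.2 The Algorithm

Algorithm 1 runs one schedule for each user.

**Algorithm 1** The Sequential Discount Campaign

**Input:** rate $\lambda>0$, accuracy $\epsilon\in(0,1)$, influence function $I$

1. Set $N=\lceil1/\epsilon\rceil$, $t_j=1/e+j\alpha/N$ and $S=\emptyset$.
2. For each user, initialize $\mu_u,\sigma_u$ and draw an independent uniform $Z_u\in[0,1]$.
3. For $j=1,\dots,N$, visit in a fixed order each user $u$ who has had no offer:
   - Compute her value $m=\lambda I(u\mid S)$.
   - If it has dropped since her last visit, apply Rule 2 with $t=t_{j-1}$.
   - Fill her levels below $t_jm$ in increasing order.
   - If $\int\mu_u$ reaches $Z_u$ at level $\pi$, stop filling and offer her $\min\{\pi,1\}$. If she accepts, add her to $S$.

**Theorem 2 (Revenue).** *Algorithm 1 makes $O(n/\epsilon)$ oracle calls and always has $P\le\lambda I(S)$. For every threshold vector and every $O\subseteq V$,*
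$$\mathbb E[(1+\epsilon)\lambda I(S)-P]\ \ge\ \alpha\lambda I(O)-\theta(O).\tag{1}$$
*In particular, the rate $\lambda=1/(1+\epsilon)$ gives*
$$\mathbb E[I(S)-P]\ \ge\ (1-1/e-\epsilon)I(O)-\theta(O).$$

If the cap at 1 is removed, the same proof applies to arbitrary nonnegative costs. The theorem then holds for any buyer with a monotonic submodular valuation. Each seller faces one take-it-or-leave-it price, so the mechanism is truthful.

## 5 The Expected Budget

When the campaign and the prophet spend the same amount in expectation, the payments in (1) cancel. It remains to find a rate that spends the budget. A *pilot* is a run of Algorithm 1 on an independent draw of the threshold vector, from which only the total payment is recorded. If the distribution is known, pilots can be simulated.

**Theorem 3 (Expected budget).** *Let the thresholds have any joint distribution, let $0<\epsilon<1/4$, and let $0<\gamma<1$. There is a grid of $K=O(\epsilon^{-1}\log\frac n{\epsilon B})$ rates with the following property. Using $O(\frac n{B\epsilon^2}\log K\log\frac K\gamma)$ pilots, we find, with probability at least $1-\gamma$, a lottery over at most two rates under which*
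$$\mathbb EP\le B\qquad\text{and}\qquad \mathbb E\,I(S)\ge(1-1/e-O(\epsilon))\,OPT(B).$$

No large-market assumption is needed. A single user may account for most of the budget or most of the influence.

## 6 Campaigns and Configurations

The hard instance of Anari et al. [1] shows that the constant cannot be raised. We include its short proof for our model.

**Theorem 4 (Optimality).** *There is an instance with isolated users and independent thresholds from a known distribution on which every campaign with $\mathbb EP\le B$ has $\mathbb E\,I(S)\le(1-1/e)OPT(B)$. The constant in Theorem 2 is also optimal.*

Knowing the curves therefore does not improve the worst-case ratio. Observing the responses does.

**Theorem 5 (Fixed discounts).** *There is an independent cascade instance, with independent thresholds from a known distribution, on which every lottery over configurations with $\mathbb EP\le B$ has expected spread below $0.54\,OPT(B)$.*

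## 7 Implementation under Triggering Models

Under a triggering model we can replace $I$ by the hyper-graph estimator $\hat I(S)=n\deg_H(S)/M$, built from $M$ random hyper-edges [5, 20]. This estimator is itself monotonic and submodular.

**Proposition 6 (Sampling).** *If $M\ge3n\epsilon^{-2}\ln(4n/\gamma)$, then with probability at least $1-\gamma$ we have $|\hat I(S)-I(S)|\le\epsilon I(S)$ for all $S$.*

On this event, the approximation guarantees lose only a further $O(\epsilon)$, after rescaling the rate in Theorem 2.

Apart from marginal evaluations, Algorithm 1 integrates explicit piecewise rational functions of one variable. They have $O(1/\epsilon)$ pieces of degree $O(1/\epsilon)$, whatever the network. Our statements assume exact real arithmetic. Implementing the random draws with total variation error $\zeta$ changes the expected spread and payment by at most $n\zeta$.

## 8 Conclusions

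With one offer per user and no purchase probability curves, a company can secure the optimal $1-1/e$ guarantee against a prophet. For revenue it needs no data about the users, and under an expected budget it needs one calibrated rate.

Our campaign meets the budget in expectation and chooses the time of each offer. We have not determined the best ratio for single offers under a budget that must hold with certainty, or when users arrive in an order that the company does not control. We have also not evaluated the campaign empirically.

## Appendix: Proofs of Theoretical Results

Throughout, $t\in[1/e,1)$, $\bar t=1-t$ and $s=-\ln t$.

### Three Elementary Inequalities

Define
$$J(t)=\int_t^1\frac{dx}{\max\{\alpha,1-tx\}},\qquad r_t=\frac1{1+\ln t+1/t},$$
$$\Gamma(t,r)=\int_0^1\frac{t(1-x)}{1-tx}\cdot\frac{r\,dx}{1-rx}=-\ln(1-r)-\frac{r\bar t}{t-r}\ln\frac{1-r}{\bar t},$$
with the closed form extended by continuity to $r=t$. Let $R_0(t)=et-t/\bar t-\ln(e\bar t)$ for $t\le\alpha$ and $R_0(t)=0$ for $t\ge\alpha$. Let
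$$R_1(t)=R_0(t)+0.58\,(\max\{t,\alpha\}-\bar t).$$

**Lemma 7.**

(a) $J(t)\le(s-\bar t)/\bar t^{\,2}$.

(b) $\Gamma(t,xr_t)\ge R_0(t)$ *for* $t\le x\le1$.

(c) $\Gamma(t,xr_t)+0.9t^2(1-x)\ge R_1(t)$ *for* $0\le x\le1$.

*Proof.* (a) The right side is $\frac12+\frac{\bar t}3+\frac{\bar t^2}4+\cdots$, which is convex. For $t\ge e^{-1/2}$ we have $J=\bar t/\alpha\le\frac12+\frac{\bar t}3$. For $t\le e^{-1/2}$,
$$J(t)=\frac{\ln(1-t^2)}t+\frac1\alpha-\frac1t\Big(\ln\alpha+\frac1{e-1}\Big).$$
The constant in parentheses is positive, so $J$ is concave there. At $t=0.48$ the right side of (a) exceeds $J$ by more than $0.011$, and their derivatives differ by less than $0.04$. The tangent to their convex difference is therefore positive on $[1/e,e^{-1/2}]$.

(b) On $[1/e,\alpha]$ the function $R_0$ is concave, with derivative $e-\bar t^{-2}+\bar t^{-1}$. We have $R_0(0.45)<0.003$, $R_0(0.5)<0.053$, $R_0(0.55)<0.0714$ and $0<R_0'(0.55)<0.003$. Hence
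$$R_0\le0.003\text{ for }t\le0.45,\qquad R_0\le0.053\text{ for }t\le0.5,\qquad R_0\le0.072\text{ always}.\tag{2}$$
The function $r_t$ increases to $1/2$, and $\Gamma$ increases in both arguments. At $t=1/e,\ 0.45,\ 0.5$, the value of $\Gamma(t,tr_t)$ exceeds $0.030,\ 0.0537,\ 0.0725$, respectively. This proves (b).

(c) The function $\Gamma(t,r_t)/t$ is increasing. Table 2 bounds it from below at the left end of each interval. The last column comes from (2) and the definition of $R_1$, evaluated at the right end. Thus $\Gamma(t,r_t)\ge R_1(t)$.

| Interval | $\Gamma(t,r_t)/t\ge$ | $R_1(t)/t\le$ |
|---|---|---|
| $[1/e,0.45]$ | 0.246 | 0.113 |
| $[0.45,0.50]$ | 0.295 | 0.260 |
| $[0.50,0.54]$ | 0.322 | 0.319 |
| $[0.54,0.59]$ | 0.343 | 0.341 |
| $[0.59,\alpha]$ | 0.368 | 0.357 |
| $[\alpha,0.75]$ | 0.389 | 0.387 |
| $[0.75,0.81]$ | 0.448 | 0.444 |
| $[0.81,0.85]$ | 0.481 | 0.478 |
| $[0.85,0.88]$ | 0.507 | 0.501 |
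| $[0.88,0.91]$ | 0.528 | 0.523 |
| $[0.91,0.95]$ | 0.553 | 0.550 |
| $[0.95,1)$ | 0.594 | 0.580 |

Table 2: Bounds used in Lemma 7(c).

We also have $R_1\le0.6t^2$. For $t\le\alpha$, (2) gives $R_1\le0.58t-0.141\le0.6t^2$. For $t\ge\alpha$, $R_1=0.58(2t-1)\le0.58t^2$.

In the integral defining $\Gamma$, the first factor decreases in the integration variable $x$, while $1/(1-rx)$ increases. Chebyshev's integral inequality for the measure $r\,dx/(1-rx)$ gives, for $r\le1/2$,
$$\frac{r\,\partial_r\Gamma}{\Gamma}\le\frac{r/(1-r)}{-\ln(1-r)}\le\frac1{\ln2}<\frac32 .$$
Hence $\Gamma(t,xr_t)\ge x^{3/2}\,\Gamma(t,r_t)$. If $R_1\ge0$, this is at least $(1-\frac32(1-x))R_1\ge R_1-0.9t^2(1-x)$. If $R_1<0$, the claim is trivial. ∎

### Proof of Theorem 1

Assume $m_0=m(1/e)>0$, since otherwise there is nothing to prove.

**Step 1: Reduction to level zero.** In any state of the schedule, define
$$y(c)=1-\int_c^\infty\mu,$$
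$$U(c)=c+\int_{\pi\ge c}(\tau m(\tau)-\pi)\,d\nu-\int_{1/e}^t m(t')\,y_{t'}(c)\,dt',$$
$$D(c)=\bar t\,m\,y(c)-U(c).$$
Here $\nu$ is the measure on offers $(\tau,\pi)$ scheduled so far, and $y_{t'}$ is $y$ at time $t'$. The theorem says that $U(c)\ge0$ at the end.

Initially $D(c)=\alpha m_0-c$. The passage of time alone leaves $D$ unchanged. An offer of $\pi$ lowers $D(c)$ by $m-\pi$ per unit mass for each $c\le\pi$. A drop by $\delta$ lowers $D(c)$ by $\bar t\delta y(c)$. Comparing with the rules, we obtain
$$D'(c)=-\sigma(c),\qquad U'(c)=\sigma(c)+\bar t\,m\,\mu(c)\ge0 .$$
It therefore suffices to show that $U(0)\ge0$ at all times.

Let $g=tm$, and let $b$ be the largest value of $g$ so far, including values just before drops. After a complete fill, $D$ is constant on $[0,g]$. Denote this constant by $h$, and call the state *live* if $y(0)>0$ and $h>0$.

Drops and fills never decrease $U(0)$. Once $y(0)=0$, the value $U(0)$ stays constant. Once $D(0)\le0$, it remains so, which forces $U(0)\ge0$. Thus we need only treat live states, which form an initial part of the run.

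**Step 2: Bounds on the density.** Put
$$A=\int_{1/e}^tm(t')\,dt'+\bar t\,m,\qquad v=m_0/e+A .$$
The quantity $A$ changes only at drops, where it falls by $\bar t\delta$. Also $A\ge\alpha m$, and $D(c)=A-c$ for $c\ge b$.

A unit of density added at level $c$ at time $\tau$ now contributes $Q-c$ to $1-\sigma(c)$, where
$$Q=\tau m(\tau)+\int_\tau^tm(t')\,dt'+\bar t\,m .$$
Since the value path is nonincreasing, $m\le Q\le v$. So in a live state,
$$\frac1{v-c}\le\mu(c)\le\frac1{m-c}\qquad(c\le g).\tag{3}$$
Because $m(t')\le b/t'$, we have $v\le b(2+\ln t)+\bar tm$. Consequently
$$v\le b/r_t\qquad\text{and}\qquad v\le(1+t)b+\bar t\,m.\tag{4}$$

**Step 3: Bounds on $D(g)$.** Take a live state whose value is at least $b$. Lower that value to any $m\ge b$, possibly leaving it unchanged, and update $g$, $A$, $\sigma$ and $D$ accordingly. We claim that
$$D(g)\le A-g-\frac{m(b-g)}{eb},\tag{5}$$
$$D(g)\le(\bar t-ts)m+\int_g^b\Big(\frac{\bar t^{\,2}}{\max\{\alpha,1-tc/b\}}-s\Big)dc.\tag{6}$$
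Both follow from bounding $\sigma$ in the identity $D(g)=A-b+\int_g^b\sigma$.

Fix $c\in(g,b)$. Let $(t_1,m_1)$ be the last state in which $c\le t_1m_1$. The density $\mu(c)$ has not changed since then, so
$$\sigma(c)\le(1-t_1)(m_1-m)\mu(c).\tag{7}$$
By (3), $\mu(c)\le1/(m_1-c)\le1/((1-t_1)m_1)$. Thus $\sigma(c)\le1-m/m_1$. As $m_1\le m_0\le eb$, this proves (5).

For every $c\le b$, define $\kappa=\kappa_c$ by
$$1+\ln\kappa=\int_{1/e}^t\mathbf 1\{c\le t'm(t')\}\frac{dt'}{t'} .$$
Then $\kappa\le t$, and $\kappa\le t_1$ when $c>g$. Integrating over $c$ gives
$$A-b=\bar t\,m+\int_0^b\ln\kappa_c\,dc .\tag{8}$$

The quantity $U'(c)$ starts at 1. Drops leave it unchanged, and neither fills nor time increase it. While $c\le t'm(t')$, it equals $(1-t')m(t')\mu(c)$, so it decays at relative rate $1/(1-t')$. Since $t'/(1-t')$ is increasing, the total decay is smallest when those times form the interval $[1/e,\kappa]$. Hence, for $c>g$,
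$$(1-t_1)m_1\mu(c)\le(1-\kappa)/\alpha .$$
Insert this bound and the bound $\mu(c)\le1/(m_1-c)$ separately into (7). Using $m\ge b$, $m_1\le b/t_1$ and $\kappa\le t_1$, we get
$$\sigma(c)\le\min\Big\{\frac{(1-\kappa)(1-t_1)}\alpha,\ \frac{(1-t_1)^2}{1-t_1c/b}\Big\}\le\frac{(1-\kappa)^2}{\max\{\alpha,1-\kappa c/b\}} .$$
The last expression plus $\ln\kappa$ increases in $\kappa$, because its derivative is at least $1/\kappa-2(1-\kappa)/\alpha>0$. We may therefore replace $\kappa$ by $t$ in this sum. Together with (8), and $\ln\kappa_c\le-s$ for $c\le g$, this proves (6).

**Step 4: Deep drops end the live phase.** Suppose a live state has $m>b$ and $U(0)\ge0$. We claim that a drop to $m'\le b$ cannot lead to a live state.

Suppose it does, and write $g'=tm'$. Filling below $g'$ does not change $D(g')$, so in terms of the state before the drop,
$$h>\bar t(m-m')\,y(g').\tag{9}$$
Apply (6) to a hypothetical drop to exactly $b$. By Lemma 7(a),
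$$h-\bar t(m-b)\,y(tb)\le b\,(\bar t-s+\bar t^{\,2}J(t))\le0 .\tag{10}$$
This excludes $m'=b$. By (3), $y(tb)\le y(g')+t(b-m')/(m-tb)$. Combining this with (9) and (10) gives
$$y(g')<\frac{t(m-b)}{m-tb}.$$

On the other hand, $U(0)\ge0$ and (3) give $h\le\bar t\,m\,y(0)\le\bar t\,m\,(y(g')-tm'/v)$. With (9), this forces $m'>0$ and $y(g')>tm/v$. Hence $m(m-tb)<(m-b)v$. But (4) gives
$$m(m-tb)-(m-b)v\ \ge\ t(m-b)^2+b(b-tm)\ \ge\ 0,$$
a contradiction.

The inequality $m>b$ holds initially and is preserved by the passage of time. So it holds in every live state, as long as $U(0)$ has stayed nonnegative.

**Step 5: The potential.** Let $W=U(0)/\bar t$. Between drops, offers are made at $\pi=tm$ and carry no margin. In live states we therefore have
$$\frac{dW}{dt}=-\frac h{\bar t^{\,2}}.\tag{11}$$

Now consider a drop by $\delta$ from one live state to another. Let $m'$ be the new value, $g'=tm'$ and $x=g'/b$. By Step 4, $x>t$. The fill adds density $\bar t\delta\mu(c)/(m'-c)$ on $[0,g']$. By (3) and (4), $W$ increases by
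$$\delta\int_0^{g'}\frac{g'-c}{m'-c}\,\mu(c)\,dc\ \ge\ \delta\,\Gamma(t,g'/v)\ \ge\ \delta\,\Gamma(t,xr_t).\tag{12}$$

With $t^*=\max\{t,\alpha\}$, define
$$\Psi_0=\int_t^{t^*}\frac{A-t'm}{(1-t')^2}\,dt',\qquad \Psi_1=\Psi_0+0.58\,(A-t^*m)-0.9\,t\,\frac{(b-g)^2}b .$$
We show that live states satisfy $W\ge\Psi_0$ for $t\le\alpha$, and $W\ge\Psi_1$ for all $t$.

*Start.* After the first fill, $y(0)=1+\ln\alpha$, $A=\alpha m_0$ and $g=b$. All three quantities equal $m_0(\ln\alpha+\frac1{e-1})$.

*Drops.* A drop raises $A-t'm$ by $(t'-\bar t)\delta$, so it raises $\Psi_0$ by $\delta R_0(t)$. It raises $(b-g)^2/b$ by at least $t\delta(1-x)$, so it raises $\Psi_1$ by at most $\delta(R_1(t)-0.9t^2(1-x))$. By (12) and Lemma 7(b) and (c), $W$ rises at least as much as either.

*Time, $t<\alpha$.* Both $\Psi_0$ and $\Psi_1$ have derivative at most
$$-\frac{A-g}{\bar t^{\,2}}+1.8\,t\,m\,\frac{b-g}b .$$
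Since $1.8e\,t\bar t^{\,2}\le1.8e\cdot\frac4{27}<1$, inequality (5) bounds this by $-h/\bar t^{\,2}$, the derivative of $W$.

*Time, $t\ge\alpha$.* Here $d\Psi_1/dt\le-0.58m+1.8(b-g)$. For $\bar t\le1/e$, we have
$$\frac{\bar t-ts}{\bar t^{\,2}}=\sum_{j\ge0}\frac{\bar t^{\,j}}{(j+1)(j+2)}<0.58,\qquad \frac s{\bar t^{\,2}}-\frac1\alpha\ge-e^2\ln\alpha-\frac1\alpha>1.8 ,$$
both extremes being attained at $\bar t=1/e$. So (6) gives $h/\bar t^{\,2}\le0.58m-1.8(b-g)$. By (11), $d\Psi_1/dt\le dW/dt$.

*Nonnegativity.* For $t\le\alpha$, the bound $A\ge\alpha m$ gives $\Psi_0\ge0$. For $t\ge\alpha$, inequality (5), together with $h>0$ and $m>b$, gives $A-g\ge(b-g)/e$. Also $b-g\le\bar tb$. Thus
$$\Psi_1\ge(b-g)\Big(\frac{0.58}e-0.9\,t\bar t\Big)\ge(b-g)\,\frac{0.58-0.9\alpha}e\ge0 .$$

Induction over the finitely many drops now closes the argument. On each interval between drops, $m>b$ implies $W\ge0$. At the next drop, $W\ge0$ and Step 4 imply that either $m>b$ again or the live phase ends. So $U(0)\ge0$ at all times. ∎

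### Proof of Theorem 2

For each $w\in S$, let $m_w$ be her value at the time of her offer and $\pi_w$ the level drawn. Then $\sum_wm_w=\lambda I(S)$ and $P\le\sum_w\pi_w\le\lambda I(S)$. Capping a discount at 1 does not change its acceptance.

Fix a user $u$ and condition on all $Z_w$ with $w\ne u$. Run the algorithm with $u$ absent, and let $m_j$ be her value at her position in round $j$. By submodularity, $m(t)=m_j$ on $[t_{j-1},t_j)$ is a value path. It does not depend on $Z_u$. Until $u$ accepts, the other users behave in the true run exactly as in this one. Her offer is therefore distributed as in Theorem 1, and an offer in round $j$ has a scheduled time $\tau_u\in[t_{j-1},t_j]$.

Let $S_j$ be the seed set after round $j$. Put $X_u=\tau_um_u-\pi_u\ge0$ if $u$ accepts, and $X_u=0$ otherwise. The quantity $\lambda I(u\mid S_j)$ is at most $m_j$, and it vanishes if $u$ has accepted by round $j$. Theorem 1 with $c=\theta_u$ gives
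$$\mathbb E\sum_j\frac\alpha N\,\lambda I(u\mid S_j)\le\theta_u+\mathbb EX_u .$$
Since $I(O)\le I(S_j)+\sum_{u\in O}I(u\mid S_j)$ for every $j$,
$$\alpha\lambda I(O)-\theta(O)\le\mathbb E\Big[\sum_j\frac\alpha N\,\lambda I(S_j)+\sum_{w\in S}X_w\Big].$$
A user $w$ who accepts in round $j$ contributes $(1-t_{j-1}+\tau_w)m_w-\pi_w\le(1+\epsilon)m_w-\pi_w$ to the bracket. Summing over $w$ proves (1). ∎

### Proof of Theorem 3

Take a geometric grid of ratio at most $1+\epsilon$, from $B/(2I(V))$ to $n/(\epsilon I(V))$. Let $P_\lambda$ be the expected payment at rate $\lambda$. Payments lie in $[0,n]$. By the Chernoff bound, $O(\frac n{B\epsilon^2}\log\frac K\gamma)$ pilots per rate give estimates satisfying
$$|\hat P_\lambda-P_\lambda|\le\epsilon(P_\lambda+B)$$
at all tested rates, with probability at least $1-\gamma$.

Put $B'=(1-2\epsilon)B$. At the lowest rate, every payment is at most $B/2\le B'$.

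If the estimate at the highest rate is at most $B'$, use that rate. Its expected payment is at most $B$. Taking all users with probability $B/n$ shows $OPT(B)\ge BI(V)/n$, so $B/\lambda\le\epsilon\,OPT(B)$. Inequality (1) then gives $(1+\epsilon)\mathbb EI(S)\ge(\alpha-\epsilon)OPT(B)$.

Otherwise, binary search finds adjacent rates $\lambda_1<\lambda_2$ with $\hat P_{\lambda_1}\le B'<\hat P_{\lambda_2}$. This does not require monotonicity. Mix the two rates so that the estimated payment is $B'$. Then $(1-4\epsilon)B\le\mathbb EP\le B$.

Take any feasible random set of the prophet, and replace it by $\emptyset$ with probability $4\epsilon$. Its expected cost is now at most $\mathbb EP$. Averaging (1) over the thresholds and the two rates, and taking the supremum over the prophet's sets, gives
$$(1+\epsilon)^2\lambda_1\,\mathbb EI(S)\ge\alpha\lambda_1(1-4\epsilon)\,OPT(B).\qquad∎$$

### Proof of Theorem 4

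Let $I(S)=|S|$, and give every user the curve $p(c)=1/(e-(e-1)c)$. Set $B=\mathbb E\theta(V)=n(1-\frac1{e-1})$, so that $OPT(B)=n$.

For every $c\in[0,1]$ we have $p(c)(1/\alpha-c)=1/(e-1)$. A user's offer is independent of her own threshold, so every campaign satisfies
$$\mathbb E|S|/\alpha-\mathbb EP\le n/(e-1).$$
If $\mathbb EP\le B$, this gives $\mathbb E|S|\le\alpha n$.

For $I(S)=|S|/\alpha$, the same inequality bounds the expected revenue by $\alpha I(V)-\mathbb E\theta(V)$. So no larger constant is possible in Theorem 2. ∎

### Proof of Theorem 5

Take a clique with propagation probabilities 1, so that $I(S)=n$ for every nonempty $S$. Give every user the curve
$$p(c)=\frac1n\min\Big\{\sqrt n,\ \frac1{4(1-nc)_+}\Big\}\quad(c<1),\qquad p(1)=1 .$$
Set $B=\beta/n$, where $\beta=\int_0^1e^{-1/(4x)}dx<0.518$.

The prophet takes the cheapest user if her threshold is below 1. This happens with probability $1-o(1)$. Such a threshold is at most $c_*=(1-\frac1{4\sqrt n})/n$, so the expected cost is at most $\int_0^{c_*}(1-p(c))^n\,dc\le B$. Thus $OPT(B)=(1-o(1))n$.

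For all $c$ we have $p(c)\le\frac1{4n}+nc\,p(c)$. Under any feasible lottery over configurations, $X=\sum_up(c_u)$ therefore has mean at most $\frac14+\beta$. The lottery uses a discount of 1 with probability at most $B=o(1)$. Otherwise every $p(c_u)$ is at most $n^{-1/2}$, and some user accepts with probability at most $1-e^{-(1+o(1))X}$. By Jensen's inequality,
$$\mathbb EI(S)/n\le1-e^{-0.768}+o(1),$$
and $1-e^{-0.768}<0.537$. The claim follows for large $n$. ∎

### Proof of Proposition 6

A random hyper-edge meets $S$ with probability $I(S)/n\ge|S|/n$ [5]. By the Chernoff bound, the estimate for a nonempty $S$ fails with probability at most $2(\gamma/4n)^{|S|}$. There are at most $n^k$ sets of size $k$, so the total failure probability is at most $2\sum_{k\ge1}(\gamma/4)^k\le\gamma$. ∎
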